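# An inverse Dvoretzky theorem at fixed distortion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix $0<\varepsilon<1$, let $N$ be large, and let $n\sim 2\ln N/\ln\frac1{2\varepsilon-\varepsilon^2}$ be the dimension in which the best embedding of $\ell_2^n$ into $\ell_\infty^N$ has error $\varepsilon+o(1)$. Let $Y$ be a real $N$-dimensional normed space in which every embedding of $\ell_2^n$ has error at least $\varepsilon/L$, with $L\ge1$ fixed. We prove that if $\varepsilon\le\varepsilon_0(\delta)$, then $Y$ has a quotient of dimension at least $N^{1-\delta}$ and a subspace of dimension at least $N^{1/2-\delta}$ which are $(1+\delta)L$-isomorphic to $\ell_\infty$-spaces. Thus spaces which are asymptotically extremal in Dvoretzky's theorem for every fixed $\varepsilon$ contain almost isometric cubes of dimension $N^{1/2-o(1)}$. The exponent $1/2$ is optimal. Along the way we show that in any $N$-dimensional space a cubic quotient of dimension $N^{1-o(1)}$ yields a cubic subspace of dimension $N^{1/2-o(1)}$, with asymptotically the same isomorphism constant.

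*Keywords: Dvoretzky theorem, stability, random contractions, copies of $\ell_\infty^k$. Mathematics Subject Classification: 46B07, 46B09, 52A21.*

## 1 Introduction

Let $Y=(\mathbb R^N,\|\cdot\|)$ be a normed space. Denote by $e_n(Y)$ the least $e$ for which some linear map $\Gamma:\mathbb R^n\to Y$ satisfies
$$(1-e)|x|\le\|\Gamma x\|\le|x|\qquad\text{for all }x\in\mathbb R^n .$$
By Dvoretzky's theorem ([D]) this error is small when $N$ is large compared with $n$. The standard bad example is the cube. If $0<\varepsilon<1$ is fixed and
$$q=2\varepsilon-\varepsilon^2,\qquad n=\Big\lfloor\frac{2\ln N}{\ln(1/q)}\Big\rfloor, \tag{1}$$
then $e_n(\ell_\infty^N)\to\varepsilon$ as $N\to\infty$. This paper asks what a space must look like if it is as bad as the cube, or as bad up to a fixed factor.

Our main result (Theorem 4.4) is that such a space contains large cubes, and that the same factor bounds their distortion. Precisely, let $0<\delta<1/2$, $\varepsilon\le\varepsilon_0(\delta)$, $L\ge1$ and $N\ge N_0(\delta,\varepsilon,L)$. If $e_n(Y)\ge\varepsilon/L$, then

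* $Y$ has a quotient $(1+\delta)L$-isomorphic to $\ell_\infty^m$, with $m\ge N^{1-\delta}$;
* $Y$ has a subspace $(1+\delta)L$-isomorphic to $\ell_\infty^k$, with $k\ge N^{1/2-\delta}$.

The exponent $1/2$ cannot be increased. For an arbitrary fixed $\varepsilon$ we bound explicitly the distance from a cube to a suitable quotient of dimension $N^s$ (Theorem 3.4). For $1/2<s<1$ this bound is exact in the extremal limit $L\downarrow1$ (Proposition 4.5). In all these statements $\varepsilon$ is fixed before $N$ grows. We do not treat the regime in which $n$ is fixed.

The direct problem has a long history. Milman ([M]) showed that $e_n(Y)\le\varepsilon$ for $n\le c(\varepsilon)\ln N$, and the function $c(\varepsilon)$ was improved by Gordon ([Go]) and Schechtman ([S]). Gordon, Litvak, Pajor and Tomczak-Jaegermann ([GLPT]) showed that for $\ell_\infty^N$ the optimal order is reached by a matrix with independent rows on the sphere. Recently Klartag and Moshe ([KM]) proved that, for all spaces, the required $N$ is polynomial in $1/\varepsilon$ for fixed $n$. Our argument also gives $e_n(Y)\le\varepsilon+o(1)$ for every $Y$ under (1). This justifies the word "extremal", but our subject is the inverse statement.

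The closest inverse result we know is in [S]. There the Alon–Milman theorem ([AM]) is used to show that a space with poor Euclidean sections contains $\ell_\infty^k$ with $k$ a power of $N$, with an isomorphism constant that grows as $\varepsilon\to0$. James's blocking ([J]) lowers the constant to $1+\delta$, but the exponent of $N$ then tends to zero with $\delta$. For subspaces of $\ell_\infty^M$, almost isometric cubes of nearly square-root dimension were found in [ST] when $\ln M$ is small compared with the dimension; see also the recent work [Di] on Pisier's dichotomy problem. Those results start from a bound on the number of facets, which we do not have.

The proof has two parts. In Section 3 we extend the random matrix of [GLPT] to an arbitrary $Y$, by conditioning a Gaussian matrix to be a contraction. Its transpose typically maps the dual ball onto a body close to the convex hull of polynomially many Euclidean balls. If the relevant balls are large, the embedding beats that of the cube. If they are small, their centers produce a cubic quotient.

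In Section 4 we show that a quotient $\lambda$-isomorphic to $\ell_\infty^m$ gives a subspace $(1+\delta)\lambda$-isomorphic to $\ell_\infty^k$, with $k\ge c(\delta)m^{5/2}/(N^2\ln^6N)$ (Theorem 4.3). The point is that no logarithm enters the isomorphism constant.

## 2 Notation and preliminary results

All spaces are real. The unit ball of $Y$ is $K$, its polar is $K^0$, and $\|\cdot\|_*$ is the dual norm. We write $|\cdot|$ for the Euclidean norm and for cardinality, $\|\cdot\|_{op}$ for the Euclidean operator norm, and $h_A(x)=\sup_{y\in A}\langle y,x\rangle$. The letter $G$ denotes a standard Gaussian vector in $\mathbb R^N$, and $\sigma_i$ are independent random signs. The constants $c,C>0$ are absolute unless a dependence is shown.

If $y_1,\dots,y_m\in K^0$ and for every $\sigma\in\{-1,1\}^m$ there is $x\in K$ with $\sigma_i\langle y_i,x\rangle\ge1/\lambda$ for all $i$, then the $y_i$ are $\lambda$-equivalent to the basis of $\ell_1^m$. In that case $Y$ has a quotient $\lambda$-isomorphic to $\ell_\infty^m$.

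With $q$ and $n$ as in (1), and $u<1$, put
$$v(u)=\sqrt{1-q^{1-u}},\qquad \mathrm{Cap}(\theta,u)=\{\theta'\in S^{n-1}\mid\langle\theta',\theta\rangle\ge v(u)\}.$$
Note that $v$ decreases and $v(0)=1-\varepsilon$. Let $\nu$ be the uniform probability on $S^{n-1}$. A cap of angular radius $\varphi<\pi/2$ has measure between $cn^{-1/2}\sin^{n-1}\varphi$ and $\sin^{n-1}\varphi$. Hence, for fixed $\varepsilon$ and $u$,
$$\nu(\mathrm{Cap}(\theta,u))=N^{u-1+o(1)}. \tag{2}$$
For $u<0$ it follows that $2N$ such caps cannot cover the sphere, so $e_n(\ell_\infty^N)\ge\varepsilon-o(1)$.

We use Talagrand's majorizing measure theorem ([T2]) in the following form. There are partitions $\mathcal A_k$ of $K^0$, $k\ge0$, with $|\mathcal A_k|\le2^{2^k}$, such that the cells $A_k(y)\in\mathcal A_k$ containing $y$ satisfy
$$\sum_{k\ge0}2^{k/2}\operatorname{diam}A_k(y)\le C\,\mathbb E\|G\|\qquad\text{for every }y\in K^0. \tag{3}$$

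We also need a lemma of Alon, Hanneke, Holzman and Moran ([AHHM]), whose short proof we recall. A class $\mathcal P\subset\{-1,1,*\}^M$ *shatters* a set $J$ of coordinates if every element of $\{-1,1\}^J$ is the restriction of a member of $\mathcal P$. A vector $t\in\{-1,1\}^M$ *extends* $\pi\in\mathcal P$ if $t_i=\pi_i$ whenever $\pi_i\ne*$.

**Lemma 2.1** *If $\mathcal P$ shatters no set of more than $d$ coordinates, then there is $\mathcal T\subset\{-1,1\}^M$ with $|\mathcal T|\le(M+1)^{d\log_2(M+1)}$ which contains an extension of every member of $\mathcal P$.*

**Proof:** Let $w(\mathcal Q)$ be the number of sets shattered by $\mathcal Q\subset\mathcal P$. For non-empty $\mathcal Q$ it lies between $1$ and $(M+1)^d$. Let $\mathcal Q_\pm$ consist of the members whose $i$-th coordinate is $\pm1$. Neither subclass shatters a set containing $i$, and if both shatter $J$ then $\mathcal Q$ shatters $J\cup\{i\}$. Thus $w(\mathcal Q)\ge w(\mathcal Q_+)+w(\mathcal Q_-)$.

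Given $\pi\in\mathcal P$, start with $\mathcal Q=\mathcal P$ and go through the coordinates in order. At each one, predict the sign whose subclass has the larger $w$, with ties going to $+$. If $\pi_i$ is the opposite sign, set $t_i=\pi_i$ and replace $\mathcal Q$ by the corresponding subclass. Otherwise let $t_i$ be the prediction and keep $\mathcal Q$. Each replacement at least halves $w$, so there are at most $d\log_2(M+1)$ of them. Their positions determine $t$. $\square$

## 3 Random contractions and cubic quotients

Fix $\varepsilon\in(0,1)$ and $\kappa\in(0,1]$. In this section $n$ is given by (1), $N$ is large, and $e_n(Y)\ge\kappa$. We choose coordinates so that $B_2^N$ is the ellipsoid of maximal volume in $K$.

Let $\gamma$ be the law of an $N\times n$ matrix with independent $N(0,4/n)$ entries, and put
$$\mathcal B=\{\Gamma\mid\|\Gamma:\ell_2^n\to Y\|\le1\},\qquad\mu=\gamma(\,\cdot\mid\mathcal B).$$
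Both measures are invariant under $\Gamma\mapsto\Gamma O$ for orthogonal $O$. For $Y=\ell_\infty^N$, the rows under $\mu$ are independent, rotation invariant, and typically of length $1-O(1/n)$. In that case $\mu$ is essentially the model of [GLPT].

**Lemma 3.1** *We have $\mathbb E\|G\|\le2\sqrt n/\kappa$, $\gamma(\frac8\kappa\mathcal B)\ge\frac12$ and $\gamma(\mathcal B)\le2^{-N/2}$.*

**Proof:** Put $\ell=\mathbb E\|G\|$. Since $K^0\subset B_2^N$, the inequalities of Chevet and Gordon ([Go]) show that a standard Gaussian matrix $\mathbf G$ satisfies
$$\mathbb E\max_{|\theta|=1}\|\mathbf G\theta\|\le\ell+\sqrt n,\qquad\mathbb E\min_{|\theta|=1}\|\mathbf G\theta\|\ge\ell-\sqrt n .$$
Hence $\kappa\le e_n(Y)\le2\sqrt n/(\ell+\sqrt n)$. This gives the first claim. It also gives $\mathbb E_\gamma\|\Gamma:\ell_2^n\to Y\|\le4/\kappa$, which implies the second.

By the Dvoretzky–Rogers lemma there are $u_1,\dots,u_{\lceil N/2\rceil}\in K^0$, each at distance at least $1/\sqrt2$ from the span of its predecessors. On $\mathcal B$ we have $|\Gamma^Tu_i|\le1$ for all $i$. Given the earlier vectors, $\Gamma^Tu_i$ is Gaussian with covariance at least $\frac2nI$. So the conditional probability that $|\Gamma^Tu_i|\le1$ is at most $\mathbb P\{\chi_n^2\le n/2\}\le1/2$. $\square$

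The next lemma replaces the independence of the rows.

**Lemma 3.2** *Let $K^0=S_1\cup S_2$. Then one of the two sets, call it $S$, has the following property. For every $S'\subset K^0$ with $S\subset S'\cup(-S')$, every cap $\mathcal C\subset S^{n-1}$ and every $0<\eta<1$,*
$$\mu\{\langle y,\Gamma\theta\rangle\le1-\eta\ \text{ for all }y\in S',\ \theta\in\mathcal C\}\le\exp\big(-\kappa\eta N\nu(\mathcal C)/100\big). \tag{4}$$

We call such a set $S$ *active*. The empty set is not active.

**Proof:** For $t_1,t_2<1$ let
$$\Psi(t_1,t_2)=\ln\gamma\{|\Gamma^Ty|\le1-t_i\ \text{ for all }y\in S_i,\ i=1,2\}-\ln\gamma(\mathcal B).$$
This function is concave because $\gamma$ is log-concave, and $\Psi(0,0)=0$. By Lemma 3.1, $\Psi(t,t)\ge(N/2-1)\ln2$ at $t=1-8/\kappa$. Therefore $\Psi(t,t)\le-\kappa Nt/25$ for $0<t<1$.

Since $\Psi(2t,0)+\Psi(0,2t)\le2\Psi(t,t)$, one of the two indices, say the first, satisfies $\Psi(t,0)\le-\kappa Nt/50$ for arbitrarily small $t>0$. By concavity the same holds for all $0<t<1$. With $S=S_1$ this reads
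$$\mu\{|\Gamma^Ty|\le1-t\ \text{ for all }y\in S\}\le\exp(-\kappa Nt/50). \tag{5}$$

Let $\mathcal D\subset\mathcal B$ be the closed convex set appearing in (4). Choose orthogonal maps $O_1,\dots,O_M$ such that, for every $\theta$, the proportion of indices $j$ with $O_j\theta\in\mathcal C$ is at least $\nu(\mathcal C)/2$. They exist by the uniform law of large numbers, applied to a continuous minorant of the indicator of $\mathcal C$.

The Minkowski average $\mathcal D'=\frac1M\sum_j\mathcal DO_j$ lies in $\mathcal B$, and $\gamma(\mathcal D')\ge\gamma(\mathcal D)$ by log-concavity. For $\Gamma\in\mathcal D'$, $y\in S'$ and every unit vector $\theta$ we have $\langle y,\Gamma\theta\rangle\le1-\eta\nu(\mathcal C)/2$. Thus $|\Gamma^Ty|\le1-\eta\nu(\mathcal C)/2$ on $S'\cup(-S')$, and (5) gives (4). $\square$

We now show that $\Gamma^TK^0$ is typically close to the convex hull of polynomially many balls. In the notation of the lemma, their centers are $\Gamma^Ty_A$ and their radii are $1-a_A$.

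**Lemma 3.3** *Let $0<\eta<1$. There are a cover $\mathcal F$ of $K^0$ by at most $\exp(C(\kappa,\eta)n)$ of its subsets, points $y_A\in A$ and numbers $a_A\in[0,1]$ for $A\in\mathcal F$, and a set $\Omega\subset\mathcal B$ with $\mu(\Omega)\ge1/2$, such that for all $\Gamma\in\Omega$, $A\in\mathcal F$ and $\theta\in S^{n-1}$,*
$$\big|h_A(\Gamma\theta)-\langle y_A,\Gamma\theta\rangle-(1-a_A)\big|\le3\eta, \tag{6}$$
$$h_A(\Gamma\theta)>1-\eta\quad\Longrightarrow\quad|\Gamma^Ty_A-a_A\theta|\le6\sqrt\eta. \tag{7}$$

**Proof:** Let $k_0$ be the least integer with $2^{k_0}\ge n$, and let $T$ be a large integer. By (3) and Lemma 3.1, every $y\in K^0$ lies in a cell $A\in\mathcal A_k$ with
$$k_0\le k<k_0+T,\qquad 2^{k/2}\operatorname{diam}A\le C\sqrt n/(\kappa T).$$
Let $\mathcal F$ be the family of these cells. Then $\ln|\mathcal F|\le2^{T+1}n$.

Pick $y_A\in A$ and put $g_A(x)=h_A(x)-\langle y_A,x\rangle\ge0$. The mean $\mathbb E_\mu g_A(\Gamma\theta)$ does not depend on $\theta\in S^{n-1}$. It equals $\mathbb E_\mu h_A(\Gamma\theta)$, so it lies in $[0,1]$. Call it $1-a_A$.

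The map $\Gamma\mapsto g_A(\Gamma\theta)$ is Lipschitz in the Hilbert–Schmidt norm, with constant $\operatorname{diam}A$. A Gaussian measure conditioned on a convex set keeps its concentration inequality (see [L]). Hence, for a cell of level $k$,
$$\mu\{|g_A(\Gamma\theta)-(1-a_A)|>\eta\}\le2\exp\Big(-\frac{n\eta^2}{8(\operatorname{diam}A)^2}\Big)\le2\exp(-c\eta^2\kappa^2T^22^k).$$
Sum over $\theta$ in an $\eta$-net of cardinality at most $(3/\eta)^n$, over the at most $2^{2^k}$ cells of level $k$, and over $k\ge k_0$. The sum is below $1/2$ if $T=T(\kappa,\eta)$ is large enough. Let $\Omega$ be the set of $\Gamma\in\mathcal B$ for which none of these events occurs. For $\Gamma\in\mathcal B$ the function $\theta\mapsto g_A(\Gamma\theta)$ is $2$-Lipschitz, so (6) follows.

For (7), put $w=\Gamma^Ty_A$, so that $|w|\le1$. Applying (6) in the direction of $w$ gives $|w|\le a_A+3\eta$. Applying it at $\theta$ gives $\langle w,\theta\rangle>a_A-4\eta$. Therefore
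$$|w-a_A\theta|^2=(\langle w,\theta\rangle-a_A)^2+\big(|w|^2-\langle w,\theta\rangle^2\big)\le16\eta^2+14\eta\le36\eta.\qquad\square$$

**Theorem 3.4** *Fix $0<\varepsilon<1$ and let $q,n$ be given by (1).*

*(a) As $N\to\infty$, the supremum of $e_n(Y)$ over all $N$-dimensional spaces tends to $\varepsilon$, and so does $e_n(\ell_\infty^N)$.*

*(b) Let $L\ge1$, $0<s<1$ and*
$$\lambda>\frac{L-\varepsilon}{\sqrt{1-q^{1-s}}}. \tag{8}$$
*If $N\ge N_0(\varepsilon,L,s,\lambda)$, then every $N$-dimensional space $Y$ with $e_n(Y)\ge\varepsilon/L$ has a quotient $\lambda$-isomorphic to $\ell_\infty^m$ for some $m\ge N^s$.*

**Proof:** We start with (b). Put $\kappa=\varepsilon/L$, so that the right side of (8) is $(1-\kappa)L/v(s)$. Choose $\alpha<1/L$ and $s'\in(s,1)$ close to $1/L$ and $s$, and then $u,\eta>0$ small. We can arrange that $\beta:=\alpha v(s')-6\sqrt\eta$ is positive and
$$\alpha(1-v(u))+10\sqrt\eta<\kappa,\qquad\frac{1-\kappa+\eta}{\beta}<\lambda. \tag{9}$$
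Apply Lemma 3.3, and fix an $\eta$-net $\mathcal N$ of $S^{n-1}$ with $|\mathcal N|\le(3/\eta)^n$. Let $\mathcal F_1$ consist of the cells with $a_A\le\alpha$, and $\mathcal F_2$ of the others. Let $S_i$ be the union of the cells in $\mathcal F_i$.

*The set $S_1$ is not active.* Suppose it is. Apply (4) with $S'=S_1$ to each cap $\mathrm{Cap}(\theta,u)$, $\theta\in\mathcal N$. By (2) each probability is at most $\exp(-N^{u-o(1)})$, while $|\mathcal N|$ is polynomial in $N$. So there is $\Gamma\in\Omega$ such that, for every $\theta\in\mathcal N$, some $A\in\mathcal F_1$ and $\theta'\in\mathrm{Cap}(\theta,u)$ satisfy $h_A(\Gamma\theta')>1-\eta$. By (7) at $\theta'$ and (6) at $\theta$,
$$\|\Gamma\theta\|\ge h_A(\Gamma\theta)\ge a_Av(u)-6\sqrt\eta+1-a_A-3\eta\ge1-\alpha(1-v(u))-9\sqrt\eta .$$
Passing from the net to the sphere costs at most $\eta$. By (9) we get $e_n(Y)<\kappa$, a contradiction. So $S_2$ is active, by Lemma 3.2.

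*The centers of the cells in $\mathcal F_2$ give the quotient.* Put $K_1=(1-\kappa+\eta)K$. Since $e_n(Y)\ge\kappa$, every $\Gamma\in\mathcal B$ maps some point of $\mathcal N$ into $K_1$. Hence we can fix $\theta\in\mathcal N$ such that
$$\Omega'=\Omega\cap\{\Gamma\theta\in K_1\}\qquad\text{has}\qquad\mu(\Omega')\ge\tfrac12(\eta/3)^n .$$

For $x\in K_1$ define $\pi_x\in\{-1,1,*\}^{\mathcal F_2}$ by $\pi_x(A)=\pm1$ if $\pm\langle y_A,x\rangle\ge\beta$, and $\pi_x(A)=*$ otherwise. Let $m$ be the largest size of a set shattered by these vectors. Lemma 2.1 gives a family $\mathcal T$ of extensions with $\ln|\mathcal T|\le C(\kappa,\eta)mn^2$.

Fix $t\in\mathcal T$, and let $\Gamma\in\Omega'$ be such that $t$ extends $\pi_{\Gamma\theta}$. Then
$$-t_A\langle y_A,\Gamma\theta\rangle<\beta\qquad\text{for all }A\in\mathcal F_2 .$$
If $h_A(\Gamma(-t_A\theta'))>1-\eta$ for some $A\in\mathcal F_2$ and $\theta'\in\mathrm{Cap}(\theta,s')$, then (7) gives $-t_A\langle y_A,\Gamma\theta\rangle\ge a_Av(s')-6\sqrt\eta>\beta$, which is impossible. So $\Gamma$ belongs to the event in (4) with
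$$S'=\bigcup_{A\in\mathcal F_2}(-t_AA),\qquad\mathcal C=\mathrm{Cap}(\theta,s').$$
Summing over $t\in\mathcal T$ and using (2), we obtain
$$\tfrac12(\eta/3)^n\le\exp\big(C(\kappa,\eta)mn^2-N^{s'-o(1)}\big).$$
Since $n=O(\ln N)$, this forces $m\ge N^s$ for large $N$. On a shattered set, the functionals $y_A$ realize every sign pattern on $K$ with margin $\beta/(1-\kappa+\eta)>1/\lambda$. This proves (b).

For (a), the lower bound was noted after (2). Suppose that $e_n(Y)\ge\kappa$ for a fixed $\kappa>\varepsilon$ and a large $N$. The first inequality in (9) can then be arranged with $\alpha=1$. As above, $S_1$ is not active. But $S_2$ is now empty, which contradicts Lemma 3.2. $\square$

## 4 The case of subspaces

We now pass from quotients to subspaces. Until Theorem 4.4, $Y$ is an arbitrary space of dimension $N\ge3$. We first choose a regular nonlinear lifting of the vertices of the cube. We then show that it is almost linear on a suitable set of coordinates.

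For $F:\{-1,1\}^m\to\mathbb R^N$ we write $F=\sum_S\widehat F(S)\sigma_S$, where $\sigma_S=\prod_{i\in S}\sigma_i$, and we put $\partial_iF=\sum_{S\ni i}\widehat F(S)\sigma_{S\setminus\{i\}}$.

**Lemma 4.1** *Suppose $Y$ has a quotient $\lambda$-isomorphic to $\ell_\infty^{m_0}$, and let $0<\tau<1$. There are a Euclidean structure on $Y$ with $\mathbb E\|G\|=1$, an integer $m\in[m_0/4,m_0]$, an operator $U:Y\to\ell_\infty^m$ of norm at most $\lambda$, and an odd map $F:\{-1,1\}^m\to K$ such that for every $\sigma$*
$$|UF(\sigma)-\sigma|^2\le2\tau^2m,\qquad\big\|(\partial_1F(\sigma),\dots,\partial_mF(\sigma))\big\|_{op}^2\le H, \tag{10}$$
*where $H=C(\tau)(N\ln N/m)^2\ge1$.*

**Proof:** By the theorems of Figiel–Tomczak-Jaegermann and Pisier on the $\ell$-position (see [P2]), we may assume that $\mathbb E\|G\|=1$ and $\mathbb E\|G\|_*\le CN\ln N$. By Sudakov's inequality, $K$ is covered by at most $e^{m_0/10}$ Euclidean balls of radius $R=CN\ln N/\sqrt{m_0}$.

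There is an operator $U_0:Y\to\ell_\infty^{m_0}$ of norm at most $\lambda$ under which every sign vector has a preimage in $K$. At least $2^{m_0}e^{-m_0/10}$ of these preimages lie in one of the balls. By the Sauer–Shelah lemma, the corresponding sign vectors shatter a set of $m\ge m_0/4$ coordinates. Let $U$ consist of these coordinates of $U_0$. Taking half the difference of preimages of opposite patterns, we find for each $\sigma\in\{-1,1\}^m$ a point $z_\sigma\in K$ with $Uz_\sigma=\sigma$ and $|z_\sigma|\le R$.

Put $\Lambda=R^2/(\tau^2m)$. For $u\in\mathbb R^m$, let $\Phi(u)$ minimize $|x|^2+\Lambda|Ux-u|^2$ over $x\in K$. Then $(\Phi(u),\sqrt\Lambda\,U\Phi(u))$ is the point nearest to $(0,\sqrt\Lambda\,u)$ in a fixed symmetric convex set. Hence $\Phi$ is odd and $\sqrt\Lambda$-Lipschitz. Define
$$F(\sigma)=\mathbb E\,\Phi(\sigma+\tau g)\in K,$$
where $g$ is standard Gaussian in $\mathbb R^m$. For $u=\sigma+\tau g$, comparison with $z_\sigma$ gives $|U\Phi(u)-u|^2\le\tau^2m+\tau^2|g|^2$. Jensen's inequality yields the first estimate in (10).

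Flipping $\sigma_i$ changes $F(\sigma)$ by $\mathbb E\,\Phi(\sigma+\tau g)\zeta_i$, where
$$\zeta_i=\exp(-2\sigma_ig_i/\tau-2/\tau^2)-1 .$$
The $\zeta_i$ are independent and centered, with variance less than $e^{4/\tau^2}$. By Bessel's inequality and the Gaussian Poincaré inequality, for every unit vector $w$,
$$\sum_i\langle\partial_iF(\sigma),w\rangle^2\le e^{4/\tau^2}\operatorname{Var}\langle\Phi(\sigma+\tau g),w\rangle\le e^{4/\tau^2}R^2/m.\qquad\square$$

**Lemma 4.2** *In the setting of Lemma 4.1, put $x_i=\widehat F(\{i\})$ and $p=c\tau^2/(H\ln^4N)$, with $c$ a small absolute constant. If $p^2m\ge32$, then there is a set $J$ with $|J|\ge p^2m/6$ such that*
$$\mathbb E\Big\|\sum_{i\in J}\sigma_ix_i\Big\|\le1+4\tau, \tag{11}$$
*and for every $j\in J$*
$$\sum_{i=1}^m\big((Ux_i)_j-\mathbf 1_{i=j}\big)^2\le8\tau^2. \tag{12}$$

**Proof:** By (10) and Bessel's inequality, the left sides of (12) add up to at most $2\tau^2m$ over $j\le m$. So at least $3m/4$ indices satisfy (12). We call them good.

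For a set $I$ of indices, write
$$\mathbb E\big(F\mid(\sigma_i)_{i\in I}\big)=\sum_{i\in I}\sigma_ix_i+R_I,\qquad R_I=\sum_{S\subset I,\ |S|\ge2}\widehat F(S)\sigma_S .$$
The left side takes values in $K$. It is therefore enough to find a large set $J$ of good indices with $\mathbb E\|R_J\|\le4\tau$. We make two random selections.

Put $r=2\ln N$, so that $rp\le1$, and let
$$w_i(I)=\sum_{i\in S\subset I,\ |S|\ge2}r^{|S|-1}|\widehat F(S)|^2 .$$
Let $I_0$ contain each index independently with probability $p$. Then
$$\mathbb E\big(w_i(I_0)\mid i\in I_0\big)\le rp\,\mathbb E|\partial_iF|^2\le rpH .$$
Keep the good $i\in I_0$ with $w_i(I_0)\le2rpH$. For some outcome the resulting set $I$ has $|I|\ge3pm/8$, and $w_i(I)\le2rpH$ for all $i\in I$. The hypercontractive inequality for Hilbert-valued functions (see [LT]) gives $(\mathbb E|\partial_iR_I|^r)^{2/r}\le w_i(I)$. Hence
$$\mathbb E\max_{i\in I}|\partial_iR_I|^2\le|I|^{2/r}\cdot2rpH\le CpH\ln N. \tag{13}$$

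Now let $J$ contain each element of $I$ independently with probability $p$. Let $T_J(\sigma)$ be the matrix with columns $\partial_iR_I(\sigma)$, $i\in J$. Averaging (10) shows that $\|T_I(\sigma)\|_{op}\le2\sqrt H$. For fixed $\sigma$, the matrix Chernoff inequality ([Tr], Theorem 5.1.1) gives
$$\mathbb E_J\|T_J(\sigma)\|_{op}^2\le2p\|T_I(\sigma)\|_{op}^2+\max_{i\in I}|\partial_iR_I(\sigma)|^2\,\ln N .$$
Together with (13), this yields $\mathbb E_J\mathbb E_\sigma\|T_J\|_{op}^2\le CpH\ln^2N$.

Pisier's inequality ([P1]) states that for $f:\{-1,1\}^k\to Y$,
$$\mathbb E\|f-\mathbb Ef\|\le C\ln(k+1)\,\mathbb E\Big\|\sum_i\sigma_i'\partial_if(\sigma)\Big\|,$$
where $\sigma'$ is an independent copy of $\sigma$. Apply it to $R_I$ as a function of the signs indexed by $J$, and then average over the other signs. Since $\mathbb ER_I=0$, Jensen's inequality and the usual Gaussian comparison give
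$$\mathbb E\|R_J\|\le C\ln N\;\mathbb E\|T_J(\sigma)\sigma'\|\le C\ln N\;\mathbb E\|T_J(\sigma)\|_{op}\;\mathbb E\|G\| .$$
Thus $\mathbb E_J\mathbb E\|R_J\|\le C\sqrt{pH}\ln^2N\le\tau$. The event $\mathbb E\|R_J\|>4\tau$ has probability at most $1/4$. The event $|J|<p|I|/2$ has probability at most $4/(p|I|)\le1/2$. Any outcome avoiding both gives the lemma. $\square$

It remains to replace the average in (11) by a maximum. This is done by a selection argument of the type used in [AM] and [T1], arranged so that no constant factor is lost.

**Theorem 4.3** *Let $0<\delta<1/4$ and $N\ge3$. If an $N$-dimensional space has a quotient $\lambda$-isomorphic to $\ell_\infty^m$, then it has a subspace $(1+\delta)\lambda$-isomorphic to $\ell_\infty^k$, where*
$$k\ge c(\delta)\,\frac{m^{5/2}}{N^2\ln^6N}.$$

**Proof:** After changing $\delta$ by a constant factor, it suffices to obtain the constant $\lambda(1+\delta)/(1-2\delta)$. Apply Lemma 4.1 with $\tau=\delta/20$; this reduces $m$ by a factor of at most $4$. The asserted bound is a multiple of $p\sqrt m$, with $p$ as in Lemma 4.2. We may assume that $p\sqrt m$ exceeds any given constant depending on $\delta$, since otherwise $k=1$ will do. So Lemma 4.2 applies.

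Let $\xi_i$, $i\in J$, be independent $\{0,1\}$-valued variables with mean $\rho=\tau/\sqrt{|J|}$, and put
$$Z=\max_{|b_i|\le1}\Big\|\sum_{i\in J}\xi_ib_ix_i\Big\|=\sup_{y\in K^0}\sum_{i\in J}\xi_i|\langle y,x_i\rangle| .$$
For $y\in K^0$ we have $\sum_i\langle y,x_i\rangle^2\le\mathbb E\langle y,F\rangle^2\le1$, so $\rho\sum_{i\in J}|\langle y,x_i\rangle|\le\tau$. The variables $\xi_i-\rho$ are centered and lie in $[-1,1]$. By convexity, the contraction principle ([LT], Section 4.5) and (11),
$$\mathbb EZ\le\tau+\mathbb E\sup_{y\in K^0}\sum_{i\in J}\sigma_i|\langle y,x_i\rangle|\le\tau+\mathbb E\sup_{y\in K^0}\sum_{i\in J}\sigma_i\langle y,x_i\rangle\le1+5\tau .$$
Hence $Z\le1+\delta$ with probability at least $\delta/2$.

Call a selected index $j$ bad if $\sum_{i\ne j}\xi_i|(Ux_i)_j|>\delta$. By (12) this sum has mean at most $3\tau^2$. So the probability of having $\rho|J|/4$ or more bad indices is at most $12\tau^2/\delta<\delta/4$. The probability of selecting fewer than $\rho|J|/2$ indices is at most $4/(\rho|J|)<\delta/4$.

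For some outcome, therefore, $Z\le1+\delta$ and the selected indices that are not bad form a set $J'$ with
$$|J'|\ge\tau\sqrt{|J|}/4\ge c\tau p\sqrt m .$$
By (12), $(Ux_j)_j\ge1-3\tau\ge1-\delta$ for $j\in J'$. For $x=\sum_{i\in J'}b_ix_i$ we conclude that
$$\frac{1-2\delta}{\lambda}\max_i|b_i|\le\frac{\|Ux\|_\infty}{\lambda}\le\|x\|\le(1+\delta)\max_i|b_i|.\qquad\square$$

**Remark.** If the volume ratio of $K$ is at least $\sqrt N/a$, then $K$ has a section of dimension $c(a)\sqrt N$ which is $C(a)\ln N$-isomorphic to a cube ([R], [V]). Whether the logarithm can be removed is left open in [MV]. It is proved there that such a body has a projection of dimension $c(a)N$ which is $Ca$-isomorphic to a cube. Theorem 4.3 therefore removes the logarithm from the distance, at the cost of a factor $\ln^6N$ in the dimension.

Theorems 3.4 and 4.3 together give our main result.

**Theorem 4.4** *For every $0<\delta<1/2$ there is $\varepsilon_0(\delta)>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0(\delta)$, $L\ge1$ and $N\ge N_0(\delta,\varepsilon,L)$, and let $n$ be given by (1). If $\dim Y=N$ and $e_n(Y)\ge\varepsilon/L$, then $Y$ has a quotient of dimension at least $N^{1-\delta}$ and a subspace of dimension at least $N^{1/2-\delta}$, each $(1+\delta)L$-isomorphic to the $\ell_\infty$-space of the same dimension.*

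**Proof:** Take $s=1-\delta/3$. For $\varepsilon\le\varepsilon_0(\delta)$, the number $\lambda=(1+\delta/3)L$ satisfies (8) for every $L\ge1$. Theorem 3.4 gives the quotient. Theorem 4.3, with $\delta/3$ in place of $\delta$, gives a subspace of dimension at least $c(\delta)N^{1/2-5\delta/6}/\ln^6N$, with constant $(1+\delta/3)^2L\le(1+\delta)L$. $\square$

In particular, suppose that $\dim Y_N=N$ and that $e_n(Y_N)\to\varepsilon$ for every fixed $\varepsilon$, with $n$ as in (1). Letting $L\downarrow1$ and $\delta\downarrow0$ slowly, we find quotients of dimension $N^{1-o(1)}$ and subspaces of dimension $N^{1/2-o(1)}$ at distance $1+o(1)$ from cubes.

We close with the optimality of these results. Figiel and Johnson ([FJ]) found $N$-dimensional spaces $Y\subset\ell_\infty^{2N}$ in which every $k$-dimensional subspace is at distance at least $ck/\sqrt N$ from $\ell_\infty^k$. By (2), $e_n(Y)\ge e_n(\ell_\infty^{2N})\ge\varepsilon-o(1)$. So the exponent $1/2$ is best possible.

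The next example shows that the restriction to small $\varepsilon$ is necessary, and that (8) is exact as $L\downarrow1$ when $s>1/2$.

**Proposition 4.5** *Fix $0<\varepsilon<1$, $1/2<s<1$ and $1\le\lambda<(1-\varepsilon)/\sqrt{1-q^{1-s}}$. There are $N$-dimensional spaces $Y$ with $e_n(Y)\ge\varepsilon-o(1)$ which, for large $N$, have no quotient $\lambda$-isomorphic to $\ell_\infty^m$ with $m\ge N^s$.*

**Proof:** Choose $u\in(1/2,s)$ with $a:=v(u)/v(0)<1/\lambda$, and put $r=\lceil N^u\rceil$. Let $W$ be the convex hull of the vectors in $\{-1,0,1\}^N$ with at most $r$ non-zero coordinates. Let $Y$ have unit ball
$$K=aB_\infty^N+(1-a)W .$$

Since $K\subset B_\infty^N$, the rows of a contraction $\Gamma:\ell_2^n\to Y$ have length at most one. Fix $\eta>0$. By (2) and Markov's inequality, for large $N$ there is $\theta\in S^{n-1}$ such that no coordinate of $\Gamma\theta$ exceeds $v(-\eta)$ in absolute value, and at most $r$ exceed $v(u-\eta)$. Then
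$$\|\Gamma\theta\|\le\max\Big\{\frac{v(u-\eta)}a,\ \frac{v(-\eta)-v(u-\eta)}{1-a}\Big\}.$$
The right side tends to $1-\varepsilon$ as $\eta\to0$. Thus $e_n(Y)\ge\varepsilon-o(1)$.

The dual norm is $a\|y\|_1+(1-a)h_W(y)$. Let $y_1,\dots,y_m\in K^0$ with $m\ge N^s$. Write $y_j=y_j'+y_j''$, where $y_j'$ keeps the $r$ coordinates of largest absolute value. Then $\|y_j'\|_1\le1$ and $|y_j''|^2\le1/(ar)$. Since $W$ has at most $(2N)^r$ vertices,
$$\mathbb E\Big\|\sum_j\sigma_jy_j\Big\|_*\le am+\sqrt{2mr\ln(2N)}+\sqrt{\frac{Nm}{ar}}=(a+o(1))m .$$
This is less than $m/\lambda$ for large $N$. So the $y_j$ cannot be $\lambda$-equivalent to the basis of $\ell_1^m$. $\square$

We do not know whether the constant $L$ in Theorem 4.4 is optimal when $L>1$.
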